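\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title{When Hebbian feedback updates accelerate learning\\ in deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a linear network with separate feedback connections learns faster when these connections receive Hebbian updates at a higher rate $\eps$. Amit proved that it does for two layers, and under further restrictions for three, when the feedback matrices are aligned with the singular vectors of the target. We prove it at every depth and for all aligned feedback, in a stronger form: at every positive time the error is strictly decreasing in the feedback learning rate of each layer. We then remove the alignment. For feedback matrices with independent entries and a target whose smallest positive singular value is simple, the same conclusion holds except with probability exponentially small in the width. We also show that some condition on the feedback is necessary at every depth. With four or more layers, every target of rank at least two has an open set of feedback matrices for which the rate of convergence is strictly \emph{decreasing} on $0\le\eps\le1$.
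\end{abstract}

\section{Introduction}

Back-propagation sends the error down a network through the transposes of the feedforward matrices. A network of neurons has no evident way to keep two separate sets of synapses equal, and this has led to algorithms with their own feedback weights. In \cite{Lilli} these weights are random and never change. Amit \cite{Amit} calls this fixed random feedback (FRFB), and compares it with updated random feedback (URFB), where they start at random and receive the same Hebbian increments as the feedforward weights. In his experiments with deep networks URFB does much better.

To explain the difference, Amit considers linear networks in which the feedback increments are multiplied by $\eps$, so that $\eps=0$ is FRFB and $\eps=1$ is URFB. The aim is to show that convergence becomes faster as $\eps$ grows. His Theorem 1 does so for two layers. His Theorem 2 covers three layers, provided the feedback strengths $r_2,r_3$ are small compared with the target and $r_2>\frac12(1+\sqrt{1+\eps})r_3$. Both theorems use feedback matrices built from the singular vectors of the target, so that the equations decouple. For random matrices the evidence is a simulation.

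Our first contribution is a proof for decoupled feedback at every depth, with no condition on the sizes of the feedback strengths. The argument in \cite{Amit} compares individual weights at equal times. We compare networks that have reached the \emph{same output}, and show that the one with larger $\eps$ moves faster.

The second contribution concerns random feedback, where the equations do not decouple. In wide networks we show that, with high probability, the comparison holds at all positive times simultaneously.

Finally, we show that the statement for arbitrary feedback matrices is false at every depth. From four layers on, URFB can lose to FRFB by a factor that grows exponentially in time.

Section \ref{rel} reviews earlier work, section \ref{model} sets up the equations, and section \ref{theory} describes the results and the mechanism behind them. After a short discussion, two appendices give the formal statements and their proofs.

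\section{Related work}\label{rel}

Giving equal increments to separate feedforward and feedback weights goes back to \cite{ZR}. In \cite{KP,Akrout} it is combined with weight decay, which drives the two sets of weights together. There is no decay in the model studied here.

In \cite{Baldi1,Baldi2} the same rule is called adaptive random back-propagation, and convergence to fixed points is proved for simple architectures. For fixed feedback, convergence is known for linear networks with one hidden layer \cite{Lilli,Baldi1}, for scalar chains \cite{Baldi1}, for deep linear networks with decoupled feedback \cite{GMG}, and for overparameterized two-layer networks \cite{Song}. A different rule for learning the feedback is shown in \cite{Casnici} to track the back-propagation matrices when the time scales separate. These papers do not prove a comparison between different values of $\eps$. The strongest such results we know are the two theorems of \cite{Amit}.

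We take the model and the conservation law \eqref{cons} from \cite{Amit}, where the decoupling follows \cite{Saxe}. Writing a closed equation for the product of the weights is a device used for gradient descent in \cite{Saxe,ACH}. Lemma \ref{late} adapts classical arguments from asymptotic integration \cite{CL} and eigenvalue perturbation \cite{Kato}.

\section{The updated random feedback equations}\label{model}

\subsection{The linear network}

There are $k\ge2$ feedforward matrices $W_i\in\R^{n_i\times n_{i-1}}$ and a target $T\in\R^{n_k\times n_0}$, $T\ne0$. For $i=2,\ldots,k$, the feedback matrix $B_i$ starts at $R_i\in\R^{n_{i-1}\times n_i}$ and has learning rate $\eps_i\ge0$. As in \cite{Amit}, the loss is quadratic, the inputs are white and $W_i(0)=0$. The equations are
\begin{equation}\label{sys}
\dot W_i=B_{i+1}\cdots B_k\,E\,W_1^\top\cdots W_{i-1}^\top,\qquad
B_i=R_i+\eps_iW_i^\top,\qquad E=T-W_k\cdots W_1 .
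\end{equation}
The system in \cite{Amit} has a \emph{common rate} $\eps_2=\cdots=\eps_k=\eps$. Otherwise $\eps$ denotes the vector of rates, and $\partial_l=\partial/\partial\eps_l$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for operator norms. The relation $f\asymp g$ means that $f/g$ stays between two positive constants. Throughout, $N=2^k-1$.

\subsection{Reduction to square matrices}

Let $m$ be the rank of $T$, and write $T=U_k\hat TU_0^\top$, where $\hat T=\diag(\tau_1,\ldots,\tau_m)$, $\tau_1\ge\cdots\ge\tau_m>0$, and $U_0,U_k$ have orthonormal columns. If $R_2\cdots R_kU_k$ has rank $m$, we can successively choose $U_{k-1},\ldots,U_1$ with $m$ orthonormal columns, and invertible $m\times m$ matrices $\hat R_i$, such that
\begin{equation}\label{red}
R_iU_i=U_{i-1}\hat R_i,\qquad i=k,\ldots,2 .
\end{equation}
If the $\hat W_i$ solve \eqref{sys} with data $\hat T,\hat R_i$, substitution shows that $W_i=U_i\hat W_iU_{i-1}^\top$ solve the original system, with $|E|=|\hat E|$.

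We call the feedback \emph{decoupled} if the bases can be chosen so that every $\hat R_i$ is diagonal with positive diagonal entries. This includes the feedback used in \cite{Amit}. It also includes all feedback with $R_i^\top R_i=r_i^2I$, $r_i>0$, and, when $T$ has rank one, all feedback with $R_2\cdots R_kT\ne0$.

\section{Mathematical analysis of the acceleration}\label{theory}

When $|E(t)|\sim c\exp(-\ka t)$ with $c>0$, we call $\ka$ the \emph{rate of convergence}. We prove the following.
\begin{enumerate}
\item For decoupled feedback at any depth, $\partial_l|E(t)|<0$ for every $t>0$ and every $l$, and $\ka$ is strictly increasing in each $\eps_l$ (Theorem \ref{main}).
\item Let the $R_i$ have independent subgaussian entries, scaled by the width, and let $n$ be the smallest hidden width. With probability at least $1-C\exp(-cn)$, URFB has a smaller error than FRFB at every $t>0$. If $\tau_m$ is simple, all of item 1 holds on any prescribed bounded range of rates (Theorem \ref{random}).
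\item If $k\ge4$ and $m\ge2$, there is an open set of feedback matrices for which $d\ka/d\eps<0$ for all common rates $\eps\in[0,1]$ (Theorem \ref{slow}). As a consequence, the exponential order of the failure probability in item 2 cannot be improved.
\item For every $k\ge2$ there is an open set of targets and feedback matrices for which $\ka$ fails to be nondecreasing in $\eps$ (Theorem \ref{all}).
\end{enumerate}

All four results come from the linear equation satisfied by the error,
\begin{equation}\label{ker}
\dot E=-\KK[E],\qquad
\KK[Y]=\sum_{i=1}^kW_k\cdots W_{i+1}B_{i+1}\cdots B_k\;Y\;W_1^\top\cdots W_{i-1}^\top W_{i-1}\cdots W_1 .
\end{equation}
For decoupled feedback, the limit of $\KK$ multiplies entry $(a,b)$ of the reduced error by a number $\ka_{ab}>0$. The error is then diagonal, so only the $\ka_{aa}$ matter, and these increase with $\eps$. A perturbation of the feedback brings in the off-diagonal entries. Wide random matrices have $\hat R_i$ close to multiples of the identity, where the slowest entry is a diagonal one, and the acceleration survives. For other feedback the slowest entry can lie off the diagonal, and its rate can fall as $\eps$ rises.

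\section{Discussion}

The acceleration proposed in \cite{Amit} holds at every depth when the feedback is decoupled, and with high probability when it is random and the network is wide. The gain can be large. Take $\tau_m=1$ and $\hat R_i=rI$ with $r<1/2$. By Theorem \ref{main}, the rate of FRFB is at most $2(2r)^{k-2}$, while that of URFB is at least $k$. The first bound is exponentially small in the depth. The second is the rate of back-propagation on a balanced chain with the same target \cite{Saxe,ACH}.

We have kept the zero initialization, white inputs and continuous time of \cite{Amit}. The constants in Theorem \ref{random} come from a compactness argument, so we do not know how the required width grows with the depth. For two and three layers we show that monotonicity can fail, but we leave open whether $\eps=1$ can be slower than $\eps=0$.

\section*{Appendix 1: Acceleration theorems and their proofs}

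\subsection*{Decoupled feedback}

\begin{thm}\label{main}
Let $k\ge2$, let the feedback be decoupled, and let $\eps\in[0,\infty)^{k-1}$. The solution of \eqref{sys} exists for all $t\ge0$, and
\[
\partial_l|E(t)|<0\qquad\text{for all }t>0,\quad l=2,\ldots,k .
\]
Moreover $|E(t)|\sim c\exp(-\ka t)$ with $c,\ka>0$, and $\ka$ is strictly increasing in each $\eps_l$. For a common rate, $\ka\ge k\eps^{(k-1)/2}\tau_m^{2-2/k}$. If $\eps=0$ and $\hat R_i=rI$ with $(2r)^k\le\tau_m$, then $\ka\le2\tau_m(2r)^{k-2}$.
\end{thm}

The reduced matrices stay diagonal. Each diagonal position gives a scalar system
\begin{equation}\label{scal}
\dot\la_i=e\prod_{j>i}\beta_j\prod_{j<i}\la_j,\qquad
\beta_j=r_j+\eps_j\la_j,\qquad e=\tau-p,\qquad p=\la_1\cdots\la_k,
\end{equation}
with $\tau,r_j>0$ and $\la_i(0)=0$. Since $\beta_j\dot\la_j=\la_{j-1}\dot\la_{j-1}$,
\begin{equation}\label{cons}
\la_{j-1}^2=2r_j\la_j+\eps_j\la_j^2,\qquad j=2,\ldots,k .
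\end{equation}
Thus $\beta_j^2=r_j^2+\eps_j\la_{j-1}^2$, and $\beta_j\ge r_j$ by continuity. Also
\[
\dot e=-Ke,\qquad K=\sum_{i=1}^kK_i,\qquad K_i=\prod_{j>i}\la_j\beta_j\prod_{j<i}\la_j^2,
\]
so $e>0$. Induction on $i$ now shows that $\la_i$ is positive and increasing for $t>0$, and that
\begin{equation}\label{orders}
\la_i\asymp t^{2^{i-1}},\qquad p\asymp t^N,\qquad \dot p\asymp t^{N-1}\qquad(t\to0).
\end{equation}
By \eqref{cons}, $p$ and all the $\la_i$ are increasing bijections of $\la_k\in(0,\infty)$ onto $(0,\infty)$, with positive derivatives. Hence $p<\tau$ bounds the weights, and the solution is global. It also follows that the $\la_i$ and $K$ are smooth functions of $(p,\eps)$ for $p>0$, strictly increasing in $p$.

\begin{lem}\label{key}
At fixed $p>0$,
\[
\partial_l\log K(p,\eps)\ \ge\ \frac{\la_l^2}{2k\la_{l-1}^2}.
\]
\end{lem}

\begin{proof}
Put
\[
\alpha_j=\frac{\la_j\beta_j}{\la_{j-1}^2}=\frac{r_j+\eps_j\la_j}{2r_j+\eps_j\la_j}\in[\tfrac12,1),
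\qquad A_i=\prod_{j>i}\alpha_j ,
\]
so that $K_i=A_i(p/\la_k)^2$. A prime denotes $\partial_l$ at fixed $p$. Let $v_j=\la_j'/\la_j$ and $s=\la_l^2/(2\la_{l-1}^2)$. Differentiating \eqref{cons} gives $v_{j-1}=\alpha_jv_j+s\ind_{j=l}$. Since $\sum_jv_j=0$, the solution is
\begin{equation}\label{vj}
v_j=-wA_j+s\frac{A_j}{A_{l-1}}\ind_{j<l},\qquad
w=-v_k=\frac{s\sum_{j<l}A_j}{A_{l-1}\sum_jA_j}\ge\frac sk .
\end{equation}

The factor $(p/\la_k)^2$ therefore has logarithmic derivative $2w$. The factors $\alpha_j$ may decrease, and we bound their total loss. As a function of $x=\eps_j\la_j$, the number $\alpha_j$ is increasing, and
\[
x\frac{d\log\alpha_j}{dx}=(1-\alpha_j)\frac{x}{r_j+x}\le1-\alpha_j .
\]
By \eqref{vj}, $x'=\la_j\ind_{j=l}+xv_j\ge-xwA_j$. Hence
\[
(\log\alpha_j)'\ge-w(1-\alpha_j)A_j=-w(A_j-A_{j-1}).
\]
The sum over $j>i$ telescopes, giving $(\log A_i)'\ge-w(1-A_i)\ge-w$. So $(\log K_i)'\ge w\ge s/k$ for every $i$.
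\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider one scalar system. Since $K$ is positive and increasing for $t>0$, the error tends to zero exponentially. Then $K(\tau,\eps)-K(p(t),\eps)$ is integrable, so $e(t)\sim c\exp(-K(\tau,\eps)t)$ with $c>0$. By Lemma \ref{key}, $\partial_lK(\tau,\eps)>0$.

Let $y(t)=\partial_lp(t)$, now at fixed time. Differentiating $\dot p=K(p,\eps)(\tau-p)$ in $\eps_l$ and in $t$ shows that $\frac{d}{dt}(y/\dot p)=(\partial_l\log K)(p,\eps)$ for $t>0$. The function $p$ is analytic in $(t,\eps)$ and vanishes to order $N$ at $t=0$ for every $\eps$. So $y=O(t^N)$, and $y/\dot p\to0$ as $t\to0$. Therefore
\begin{equation}\label{gain}
-\partial_le(t)=y(t)\ \ge\ \frac{\dot p(t)}{2k}\int_0^t\frac{\la_l(u)^2}{\la_{l-1}(u)^2}\,du>0 .
\end{equation}
Now $|E|^2$ is the sum of the $m$ squared scalar errors, and $\ka$ is the least of their rates. This proves the monotonicity claims.

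For a common rate, $\beta_j\ge\eps\la_j$ gives $K_i\ge\eps^{k-i}p^2/\la_i^2$. The inequality of arithmetic and geometric means yields $K\ge k\eps^{(k-1)/2}p^{2-2/k}$.

Finally let $\eps=0$ and $r_j=r$. By \eqref{cons}, $\la_i=2rz^{2^{i-1}}$ and $p=(2r)^kz^N$, where $z=\la_1/(2r)$. At $p=\tau_m\ge(2r)^k$ we have $z\ge1$, so $\la_k^2=4r^2z^{N+1}\ge(2r)^{2-k}\tau_m$. Since $\sum_iA_i<2$, we get $K\le2\tau_m(2r)^{k-2}$.
\end{proof}

\noindent{\bf Remark 1:} Theorem 2 of \cite{Amit} also asserts that each of the three weights increases with $\eps$. This cannot hold for the top weight at large times, because $v_k<0$ in \eqref{vj}. The conclusion about the error is correct, and is contained in Theorem \ref{main}.

\subsection*{Feedback close to decoupled}

We work with the reduced system and drop the hats. Let $\xi=(T,R_2,\ldots,R_k,\eps)$. Call $\xi_0$ a \emph{diagonal point} if $T$ and the $R_i$ are positive diagonal and $\eps\ge0$. The system is polynomial. So on any bounded time interval, its solution exists and is analytic in $(t,\xi)$ for $\xi$ in a complex neighborhood of $\xi_0$. Transposes in \eqref{sys} are taken without conjugation.

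\begin{lem}\label{early}
Let $\xi_0$ be a diagonal point and $t_2<\infty$. For all real $\xi$ near $\xi_0$, we have $\partial_l|E(t)|^2<0$ for $0<t\le t_2$ and all $l$.
\end{lem}

\begin{proof}
For every $\xi$, induction on $i$ gives $W_i=O(t^{2^{i-1}})$. Let $\partial_lW_i$ vanish at $t=0$ to order $2^{i-1}+d_i$, where $0\le d_i\le\infty$, and let $d=\min_id_i$. Then $\partial_lE$ has order at least $N+d$. Each $\partial_lB_j=\ind_{j=l}W_j^\top+\eps_j\partial_lW_j^\top$ has order at least $d_*=\min(2^{l-1},d+1)$. Differentiating \eqref{sys} gives $d_i\ge\min(d_*,d_1,\ldots,d_{i-1})$. Thus $d\ge d_*$, which forces $d\ge2^{l-1}$.

It follows that $t^{-N-2^{l-1}}\partial_l|E|^2$ extends continuously in $(t,\xi)$ to $t=0$. At $\xi_0$ it is negative on the closed interval $[0,t_2]$, by \eqref{orders} and \eqref{gain}. It is therefore negative there for nearby $\xi$.
\end{proof}

At a diagonal point, let $\la_{j,a}$ and $A_{i,a}$ be the limiting values in the $a$-th scalar system. The operator in \eqref{ker} tends to the self-adjoint operator $\KK_0$ that multiplies entry $(a,b)$ by
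\begin{equation}\label{kab}
\ka_{ab}=\sum_{i=1}^kA_{i,a}\prod_{j=i}^{k-1}\la_{j,a}^2\prod_{j<i}\la_{j,b}^2>0 .
\end{equation}
Write $\ka_0=\min_{a,b}\ka_{ab}$. Call an eigenvalue \emph{leading} if it is algebraically simple and its real part is smaller than that of every other eigenvalue.

\begin{lem}\label{late}
Let $\xi_0$ be a diagonal point and $0<\eta\le\ka_0/4$.

(i) For every sufficiently large $t_1$ there is a complex neighborhood $\mathcal U$ of $\xi_0$ on which the solution is global and $\|\KK(t)-\KK_0\|\le\eta$ for $t\ge t_1$. The limit $\KK_\infty(\xi)$ of $\KK(t)$ exists and is holomorphic. With $\DD=\KK-\KK_\infty$, uniformly on $\mathcal U$,
\[
|E(t)|+\|\DD(t)\|\le C\exp(-(\ka_0-\eta)t).
\]

(ii) Suppose $\KK_\infty$ has a leading eigenvalue at $\xi_1\in\mathcal U$. Let $\ka(\xi)$ be its holomorphic continuation, $\Pi(\xi)$ the spectral projection, and $F(t)=\exp(\ka t)E(t)$. For some $\omega>0$, uniformly near $\xi_1$,
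\begin{equation}\label{Gam}
F(t)=\Gamma(\xi)+O(\exp(-\omega t)),\qquad
\Gamma=\Pi\Big[T-\int_0^\infty\DD(u)[F(u)]\,du\Big].
\end{equation}
The function $\Gamma$ is holomorphic, and the $\xi$-derivatives of $F$ converge to those of $\Gamma$ uniformly near $\xi_1$.
\end{lem}

\begin{proof}
(i) Let $W^*$ be the limit of $W=(W_1,\ldots,W_k)$ at $\xi_0$. Choose $\delta$ and $C_1$ so that $|W-W^*|\le\delta$ and $|\xi-\xi_0|\le\delta$ imply $\|\KK-\KK_0\|\le\eta$ and $|\dot W|\le C_1|E|$. For large $t_1$, the inequality
\[
|W(t_1)-W^*|+2C_1|E(t_1)|/\ka_0<\delta
\]
holds at $\xi_0$, and hence nearby. While $W$ remains within $\delta$ of $W^*$, we have $|E(t)|\le|E(t_1)|\exp(-(\ka_0-\eta)(t-t_1))$. So $W$ travels a distance at most $2C_1|E(t_1)|/\ka_0$ after time $t_1$, and never leaves this ball. It converges uniformly at the stated exponential rate, and its limit is therefore holomorphic.

(ii) Split off $\ka$, and integrate the resolvent along a fixed contour around the rest of the spectrum. This gives
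\[
\mathcal S(t):=\exp(-t(\KK_\infty-\ka))=\Pi+O(\exp(-\omega t))
\]
uniformly near $\xi_1$, with $0<\omega<\ka_0/2$. Variation of constants gives
\[
F(t)=\mathcal S(t)T-\int_0^t\mathcal S(t-u)\DD(u)F(u)\,du .
\]
Since $\|\DD\|$ is integrable, Gronwall's inequality bounds $F$ uniformly. Inserting the estimates for $\mathcal S$ and $\DD$ gives \eqref{Gam}. The last claim follows from Cauchy's estimates.
\end{proof}

A leading eigenvalue of a real operator is real. So for real $\xi$ with $\Gamma(\xi)\ne0$, the rate of convergence is $\ka(\xi)$.

\subsection*{Random feedback}

\begin{thm}\label{random}
Fix $k\ge2$, $T\ne0$, numbers $r_2,\ldots,r_k>0$, and a subgaussian law with mean $0$ and variance $1$. Let $R_i=r_in_{i-1}^{-1/2}G_i$, where all entries of all the $G_i$ are independent with this law. Put $n=\min(n_1,\ldots,n_{k-1})$. Each of the following holds with probability at least $1-C\exp(-cn)$, where $C,c>0$ do not depend on the hidden widths.

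(a) Suppose $\tau_m$ is simple, and fix $\bar\eps<\infty$. Simultaneously for all $\eps\in[0,\bar\eps]^{k-1}$, the solution is global, it has a rate of convergence $\ka(\eps)>0$, and
\[
\partial_l\ka>0,\qquad\partial_l|E(t)|<0\qquad\text{for all }t>0,\quad l=2,\ldots,k .
\]

(b) Let $T$ be arbitrary, and fix distinct vectors with $0\le\eps\le\tilde\eps$ coordinatewise. Both errors tend to zero exponentially, $|E_{\tilde\eps}(t)|<|E_\eps(t)|$ for all $t>0$, and $|E_{\tilde\eps}(t)|/|E_\eps(t)|\to0$ exponentially.
\end{thm}

\begin{proof}
We use Theorem 5.39 of \cite{Ver}. If an $n'\times m$ matrix has independent isotropic subgaussian rows, then with probability at least $1-2\exp(-cu^2)$ all its singular values are within $C\sqrt m+u$ of $\sqrt{n'}$. Here $C,c$ depend only on the subgaussian norm of the rows.

Use the polar decomposition in \eqref{red}, so that $\hat R_i=(U_i^\top R_i^\top R_iU_i)^{1/2}$. The matrix $U_i$ depends only on $R_{i+1},\ldots,R_k$. Conditionally on these, $G_iU_i$ has independent isotropic rows, whose subgaussian norm is bounded in terms of the given law. So for any fixed $\delta>0$, with probability at least $1-C\exp(-cn)$, the reduction is defined and $\|\hat R_i-r_iI\|<\delta$ for all $i$. It suffices to prove (a) and (b) for reduced feedback near $(r_2I,\ldots,r_kI)$.

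At that feedback, each $\la_{j,a}$ is a strictly increasing function of $\tau_a$, and each $A_{i,a}$ is a nondecreasing one. By \eqref{kab}, $\ka_{ab}$ is strictly increasing in both $\tau_a$ and $\tau_b$. Thus $\ka_{ab}=\ka_0$ exactly when $\tau_a=\tau_b=\tau_m$.

(a) Fix $\eps$, and let $\xi_0$ be the corresponding diagonal point. The eigenvalue $\ka_{mm}$ is leading, so Lemma \ref{late}(ii) applies. Theorem \ref{main} gives $\Gamma(\xi_0)\ne0$, and Lemma \ref{key} gives $\partial_l\ka(\xi_0)>0$. On a real neighborhood of $\xi_0$, therefore, $\partial_l\ka$ is bounded below by a positive constant, and $\partial_l\log|F(t)|$ is uniformly bounded for large $t$. Hence there is a $t_2$ such that, throughout the neighborhood,
\[
\partial_l\log|E(t)|=-t\,\partial_l\ka+\partial_l\log|F(t)|<0\qquad(t\ge t_2).
\]
Lemma \ref{early} covers $0<t\le t_2$ on a smaller neighborhood. Compactness of $[0,\bar\eps]^{k-1}$ provides one $\delta$ for all $\eps$.

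(b) Let $\ka_0<\tilde\ka_0$ be the rates at the two diagonal points. At the first point, let $P$ be the orthogonal projection onto the lowest eigenspace of $\KK_0$, and $g$ the gap to the next eigenvalue. Apply Lemma \ref{late}(i) at both points, with $3\eta<\tilde\ka_0-\ka_0$ and $2\eta<g$.

Put $X=|PE_\eps|^2$ and $Y=|(I-P)E_\eps|^2$. For large $t_1$ we have $X(t_1)>Y(t_1)$ at the diagonal point, and hence nearby. For $t\ge t_1$,
\[
\tfrac12(\dot X-\dot Y)\ge-\ka_0X+(\ka_0+g)Y-\eta(X+Y).
\]
The error never vanishes, by \eqref{ker}, so the right side is positive whenever $X=Y$. Thus $X>Y$ persists. (If $P=I$ this is trivial, and $g$ is not needed.) It follows that $\frac12\dot X\ge-(\ka_0+2\eta)X$. Uniformly over nearby feedback, for $t\ge t_1$,
\[
|E_\eps(t)|\ge c\exp(-(\ka_0+2\eta)t),\qquad
|E_{\tilde\eps}(t)|\le C\exp(-(\tilde\ka_0-\eta)t).
\]
The ratio decays exponentially, and is below $1$ after a uniform time $t_2$. For $t\le t_2$, apply Lemma \ref{early} along the compact segment from $\eps$ to $\tilde\eps$, and integrate.
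\end{proof}

\section*{Appendix 2: Networks that are slowed by the update}

The examples are easier to build with unequal rates. The next lemma converts them to a common rate.

\begin{lem}\label{scale}
Given $\gamma_2,\ldots,\gamma_k>0$, there are $d_2,\ldots,d_k,\sigma>0$, depending only on the $\gamma_i$, with the following property. If $E(t)$ is the error for feedback $R_i$ and rates $\gamma_i\eps$, then $E(\sigma t)$ is the error for the same target, feedback $d_iR_i$ and common rate $\eps$.
\end{lem}

\begin{proof}
Choose $c_i>0$ with $c_i=\sqrt{\gamma_i}\,c_{i-1}$ and $c_1\cdots c_k=1$. Put $d_i=c_{i-1}^2/c_i$, $\sigma=c_k^{-2}$ and $\tilde W_i(t)=c_iW_i(\sigma t)$. Then $d_iR_i+\eps\tilde W_i(t)^\top=d_iB_i(\sigma t)$ and $\prod_{j>i}d_j\prod_{j<i}c_j=\sigma c_i$. So the $\tilde W_i$ solve the second system.
\end{proof}

\subsection*{Four or more layers}

\begin{thm}\label{slow}
Let $k\ge4$, let $T$ have rank $m\ge2$, and let all hidden widths be at least $m$. There is a nonempty open set of feedback matrices for which, at every common rate $\eps\in[0,1]$,
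\[
|E_\eps(t)|\sim c(\eps)\exp(-\ka(\eps)t),\qquad c(\eps),\ka(\eps)>0,\qquad\frac{d\ka}{d\eps}<0 .
\]
In particular, the ratio of the URFB error to the FRFB error tends to infinity exponentially.
\end{thm}

\begin{proof}
It suffices to find such a set for the reduced system, with invertible $\hat R_i$. Indeed, any such data are realized by $R_i=U_{i-1}\hat R_iU_i^\top$, and for nearby $R_i$ the bases and matrices in \eqref{red} can be chosen nearby.

\medskip\noindent\emph{Step 1: a diagonal point whose slowest entry is $(1,2)$.}
Put $M=2^{k-1}$ and $\Omega=\{x,y>0:\ x+2y<3\}$. For $(x,y)\in\Omega$, let $\rho_2=x$, $\rho_3=y$, and $\rho_i=1$ otherwise. In particular $\rho_1=\rho_k=1$. Define positive numbers by $h_{0,a}=1$, $h_{k,a}=\tau_a$, and, for $1\le i<k$,
\[
h_{i,1}^2=M,\qquad h_{i,2}^2=\rho_{i+1}M,\qquad h_{i,a}^2=MN\quad(a\ge3).
\]
Set $\la_{i,a}=h_{i,a}/h_{i-1,a}$ and $R_i=\diag_a\big(\la_{i-1,a}^2/(2\la_{i,a})\big)$, and take $\eps=0$. The $\la_{i,a}$ satisfy \eqref{cons} and have product $\tau_a$, so they are the limiting weights. Since $A_{i,a}=2^{i-k}$, formula \eqref{kab} gives
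\[
\ka_{11}=\ka_{22}=N,\qquad
\ka_{12}=\sum_i2^{i-1}\rho_i=N+2x+4y-6<N,\qquad
\ka_{21}=\sum_i\frac{2^{i-1}}{\rho_i}.
\]
By Cauchy--Schwarz, $\ka_{21}\ge N^2/\ka_{12}>N$. If $a\ge3$, the first term of \eqref{kab} already equals $N$. If $b\ge3$, the last term equals $MN$. So $\ka_{12}$ is leading, and Lemma \ref{late}(ii) defines $\ka$ and $\Gamma$ near this point.

\medskip\noindent\emph{Step 2: this eigenvalue decreases with $\eps_2$.}
Apply \eqref{vj} with $l=2$ to the first two scalar systems. The values of $s$ are $s_1=1/(2M)$ and $s_2=\phi s_1$, where $\phi=y/x^2$. We get $v_{j,a}=-s_a2^{j-1}/N$ for $j\ge2$. Also $\partial_2\log\alpha_{2,a}=2s_a$, and the other $\alpha_{j,a}$ stay equal to $\frac12$. Differentiating \eqref{kab}, and using $\sum_jv_{j,a}=0$,
\[
\frac{N}{2s_1}\,\partial_2\ka_{12}
=N+M+\sum_{i=2}^k2^{i-1}\rho_i\Big[\phi(2M-2^{i-1})-(M-2^{i-1})\Big].
\]
At $(x,y)=(\frac52,\frac15)\in\Omega$ we have $\phi=\frac4{125}$ and
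\[
\sum_{i\ge2}2^{i-1}\rho_i=2M-\frac{11}5,\qquad
\sum_{i\ge2}4^{i-1}\rho_i=\frac{4M^2-4}{3}-\frac{34}5 .
\]
Hence
\[
\frac{N}{2s_1}\,\partial_2\ka_{12}=-\frac{218}{375}M^2+\frac{3162}{625}M-\frac{16637}{1875}.
\]
This equals $-5.6048$ at $M=8$ and decreases for $M\ge8$. So $\partial_2\ka<0$ for all $(x,y)$ near $(\frac52,\frac15)$.

\medskip\noindent\emph{Step 3: the response to an off-diagonal perturbation.}
At the diagonal point $\Gamma=0$, because $E_{12}$ vanishes. We must show that a perturbation makes $\Gamma$ nonzero. Add $\delta$ to entry $(1,2)$ of $R_2$, and let a prime denote $\partial/\partial\delta$ at $\delta=0$.

Write $H_i=W_i\cdots W_1$ and $D_i=R_{i+1}\cdots R_k$, so that $\dot W_i=D_iEH_{i-1}^\top$. Let $\dot z=1-z^N$ with $z(0)=0$. For $a=1,2$ and $\delta=0$, substitution gives
\[
(D_i)_{aa}=\frac{2^{i-1}h_{i,a}}{\tau_ah_{i-1,a}^2},\qquad
(H_i)_{aa}=h_{i,a}z^{2^i-1},\qquad E_{aa}=\tau_a(1-z^N).
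\]
For $(a,b)=(1,2),(2,1)$, define $f_{ab}$ and $\psi_{i,ab}$ by
\[
E'_{ab}=E_{aa}f_{ab},\qquad (H_i')_{ab}=(H_i)_{aa}\psi_{i,ab}.
\]
These functions are analytic in $z\in[0,1)$, since $H_i=O(t^{2^i-1})$ for every $\delta$. From $H_i=W_iH_{i-1}$ and the equation for $W_i$,
\begin{align*}
(W_i')_{ab}&=\frac{h_{i,a}}{h_{i-1,b}}z^{2^{i-1}}(\psi_{i,ab}-\psi_{i-1,ab}),\\
(\dot W_i')_{ab}&=\Big[(D_i)_{aa}E_{aa}(f_{ab}+\psi_{i-1,ba})+(D_i')_{ab}E_{bb}\Big](H_{i-1})_{bb}.
\end{align*}
Only $D_1$ depends on $\delta$. Regard $f=(f_{12},f_{21})$ and $\psi_i$ as column vectors, with $\psi_0=0$. Let $S$ exchange the two coordinates, and let $V_i=\diag(\rho_i,1/\rho_i)$. Together with $E'=-H_k'$, these identities become
\begin{equation}\label{var}
\Big(z\frac{d}{dz}+2^{i-1}\Big)(\psi_i-\psi_{i-1})=2^{i-1}V_i\big(f+S\psi_{i-1}+\ind_{i=1}g\big),\qquad
(1-z^N)f=-z^N\psi_k,
\end{equation}
where $g=(g_0,0)$ with a constant $g_0>0$.

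Let $[s]$ denote the coefficient of $z^s$. The second equation says that $f[s]=0$ for $s<N$, and $f[s+N]=f[s]-\psi_k[s]$. At $s=0$ the first gives $\psi_k[0]=(I+V_kS)\cdots(I+V_2S)g$. This is a positive multiple of $(1,1)$, because $V_k=I$. For $s\ge1$ it gives
\begin{equation}\label{rec}
\psi_i[s]=\psi_{i-1}[s]+\frac{2^{i-1}}{s+2^{i-1}}V_i\big(f[s]+S\psi_{i-1}[s]\big).
\end{equation}
So $\psi_k[s]=\Phi(s)f[s]$, for a matrix $\Phi(s)$ that is polynomial in $x^{\pm1},y^{\pm1}$. Hence, near $z=0$, the function $f$ is a nonzero multiple of
\begin{equation}\label{series}
\sum_{n\ge1}f_nz^{Nn},\qquad f_1=(1,1),\qquad f_{n+1}=(I-\Phi(Nn))f_n .
\end{equation}

\medskip\noindent\emph{Step 4: the slow entry is excited.}
Put $\nu=\ka_{12}/N$ and $\tilde\nu=\ka_{21}/N$. By \eqref{rec}, $\Phi(Nn)=n^{-1}\diag(\nu,\tilde\nu)+O(n^{-2})$. So $u_n=n^\nu f_n$ satisfies
\[
u_{n+1}=\Big[\diag\Big(1,\,1-\frac{\tilde\nu-\nu}{n}\Big)+O(n^{-2})\Big]u_n .
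\]
This recursion makes sense for nonzero complex $x,y$. On compact sets where $\operatorname{Re}(\tilde\nu-\nu)\ge0$, the matrix has norm at most $1+O(n^{-2})$. There $u_n$ is bounded, and its first coordinate has increments $O(n^{-2})$, so it converges uniformly to a limit $L(x,y)$. Thus $L$ is real analytic on $\Omega$ and continuous up to the boundary point $(1,1)$.

At $x=y=1$, the vector $(1,1)$ is an eigenvector of $\Phi(s)$, with eigenvalue
\[
\prod_{i=1}^k\frac{s+2^i}{s+2^{i-1}}-1=\frac N{s+1}.
\]
This gives $f_n=(1,1)/(N(n-1)+1)$ and $L(1,1)=1/N$. So $L$ is not identically zero on the connected set $\Omega$, and it is nonzero on a dense subset. Fix $(x,y)$ with $L\ne0$ and $\partial_2\ka<0$.

The series \eqref{series} converges for $|z|<1$, so by analyticity it represents $f$, up to the constant factor, on $[0,1)$. The coefficients of its first coordinate are asymptotic to $Ln^{-\nu}$, with $0<\nu<1$. Comparison with the binomial series gives $|f_{12}|\asymp(1-z^N)^{\nu-1}$ as $z\to1$. Since $1-z^N\asymp\exp(-Nt)$,
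\[
|E_{12}'(t)|\asymp\exp(-\ka_{12}t)\qquad(t\to\infty).
\]
As $E_{12}=0$ at $\delta=0$, Lemma \ref{late}(ii) gives $\Gamma_{12}'=\lim_{t\to\infty}\exp(\ka_{12}t)E_{12}'(t)\ne0$.

\medskip\noindent\emph{Step 5: conclusion.}
Fix a small $\delta\ne0$. Then $\Gamma\ne0$ and $\partial_2\ka<0$ at $\eps=0$. Choose positive $\gamma_i$ with $\sum_i\gamma_i\partial_i\ka<0$, by taking $\gamma_2$ much larger than the others. After multiplying all $\gamma_i$ by a small constant, the rates $\eps_i=\gamma_i\eps$ give $\Gamma\ne0$ and $d\ka/d\eps<0$ for every $\eps\in[0,1]$. Both properties persist for nearby feedback. Lemma \ref{scale} completes the proof.
\end{proof}

\noindent{\bf Remark 2:} Take Gaussian feedback in Theorem \ref{random}, with $k\ge4$, $m\ge2$ and all hidden widths equal to $n$. For large $n$, the conclusion of Theorem \ref{slow} holds with probability at least $\exp(-C'n)$. To see this, change the hidden bases by polar decomposition, so that the open set in the proof contains a positive definite tuple $(r_i\Sigma_i^{1/2})_i$. The matrices $\hat R_i^2/r_i^2$ are independent sample covariances of $n$ standard Gaussian vectors. If the samples were drawn from $\mathcal N(0,\Sigma_i)$ instead, they would lie in a given small neighborhood of $(\Sigma_i)_i$ with probability tending to $1$. On that event the log likelihood ratio of the two laws is $O(n)$, which gives the bound.

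\subsection*{Every depth}

\begin{thm}\label{all}
Let $k\ge2$ and $n_0=\cdots=n_k=3$. There is a nonempty open set of $(T,R_2,\ldots,R_k)$, for each member of which the following holds. The error tends to zero exponentially for every common rate in $[0,1]$, and there are common rates $0<\eps'<\eps''<1$ such that $|E_{\eps''}(t)|/|E_{\eps'}(t)|\to\infty$ exponentially.
\end{thm}

\begin{proof}
We arrange for $\Gamma$ to pass through zero as the rate varies. First take $\eps_k=\eps\in[0,1]$ and all other rates zero. Let
\[
T=I+\delta X_1,\qquad R_k=I+\delta X_2,\qquad R_i=I\quad(i<k),
\]
with symmetric $X_1,X_2$ to be chosen. At $\delta=0$, the operator $\KK_\infty$ is a scalar $\ka_0(\eps)$. By Lemma \ref{late}(i), its derivative in $\delta$ exists and is linear in $(X_1,X_2)$. When one of these matrices is zero, an orthogonal conjugation of the whole system diagonalizes the other, and \eqref{kab} applies. Therefore, uniformly in $\eps\in[0,1]$,
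\begin{equation}\label{split}
\KK_\infty[Y]=\ka_0Y+\delta\big[(\mu_1X_1+\mu_2X_2)Y+Y(\tilde\mu_1X_1+\tilde\mu_2X_2)\big]+O(\delta^2|Y|).
\end{equation}
Here $\mu$ and $\tilde\mu$ are the gradients of $\ka_{ab}$, $a\ne b$, with respect to $(\tau_a,r_{k,a})$ and $(\tau_b,r_{k,b})$.

For $j<k$ we have $\alpha_j=\frac12$, and $\la_j$ is a fixed positive multiple of a positive power of $\la_{k-1}$. So \eqref{kab} gives
\[
\mu=c_1\nabla\la_{k-1}+c_2\nabla\alpha_k,\qquad\tilde\mu=c_3\nabla\la_{k-1},\qquad c_1,c_2,c_3>0,
\]
with gradients taken in $(\tau,r_k)$. In particular $\mu_1,\tilde\mu_1>0$. Put $\theta(\eps)=\mu_2/\mu_1$ and $\tilde\theta(\eps)=\tilde\mu_2/\tilde\mu_1$. At $\eps=0$ the function $\alpha_k$ is constant, so $\theta(0)=\tilde\theta(0)$. At $\eps=1$ we have $\la_k^2=(2\alpha_k-1)\la_{k-1}^2$. With \eqref{cons}, this recovers $(\tau,r_k)$ smoothly from $(\la_{k-1},\alpha_k)$. The two gradients are then independent, so $\theta(1)\ne\tilde\theta(1)$.

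Now consider
\[
Q(s)=\begin{pmatrix}s&-5&5\\-5&-12&-5\\5&-5&-s\end{pmatrix},\qquad s\in\R .
\]
Its lowest eigenvalue is at most $-12$. An eigenvector with middle coordinate zero is a multiple of $(1,0,-1)$ and has eigenvalue $-5$. So the lowest eigenvalue is always simple, and its unit eigenvector with positive middle coordinate is continuous in $s$. At $s=24$ and $s=-24$, the vectors $(-1,5,15)$ and $(15,5,-1)$ respectively have eigenvalue $-26$, which is the lowest by interlacing. Their inner product is $-5$.

Choose $X_1,X_2$ so that $X_1+\theta X_2=Q(s(\theta))$, where $s$ is the affine map sending $\theta(1)$ to $24$ and $\tilde\theta(1)$ to $-24$. Let $u(\eps)$ and $v(\eps)$ be the above unit eigenvectors at $s(\theta(\eps))$ and $s(\tilde\theta(\eps))$. Then $u^\top v=1$ at $\eps=0$, and $u^\top v<0$ at $\eps=1$.

The operator in brackets in \eqref{split} is symmetric, and has a simple lowest eigenvalue with eigenvector $uv^\top$. So for small $\delta>0$, the operator $\KK_\infty$ has a leading eigenvalue for all $\eps\in[0,1]$. As $\delta\to0$, its projection $\Pi$ tends uniformly to the orthogonal projection onto $uv^\top$. Since $\Gamma=\Pi\Gamma$, for small $\delta$ the continuous function $\chi(\eps)=u^\top\Gamma v$ vanishes exactly when $\Gamma$ does.

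Fix $\eps\in\{0,1\}$. By Lemma \ref{late}(i), $|\ka-\ka_0|\le\eta$, and the integrand in \eqref{Gam} is bounded at time $t$ by $C\exp(-\ka_0t/4)$. By dominated convergence, the bracket in \eqref{Gam} tends as $\delta\to0$ to its value at $\delta=0$. There $\dot F=-\DD F$, so this value is $\lim_t\exp(\ka_0t)E(t)=cI$ with $c>0$. Thus $\chi\to c\,u^\top v$, and we can fix $\delta>0$ with $\chi(0)>0>\chi(1)$.

The leading eigenvalue, the equivalence of $\chi=0$ with $\Gamma=0$, and these two signs persist under small changes of $T$ and the $R_i$, with $u,v$ kept as they are. They also persist when the rates $\eps_i$, $i<k$, are changed to $\gamma\eps$ for a small fixed $\gamma>0$. For any such data, let $\eps'\in(0,1)$ be the largest zero of $\chi$. By \eqref{Gam},
\[
|E_{\eps'}(t)|=O\big(\exp(-(\ka(\eps')+\omega)t)\big),\qquad
|E_{\eps''}(t)|\asymp\exp(-\ka(\eps'')t)\quad\text{for }\eps'<\eps''\le1 .
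\]
Take $\eps''$ so close to $\eps'$ that $\ka(\eps'')<\ka(\eps')+\omega$. Lemma \ref{scale} converts this open set of examples to a common rate.
\end{proof}

\end{document}
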